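\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Var}{Var}

\title{Inference in structured prediction is NP-hard on typical observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in structured prediction is NP-hard in the worst case, but one may hope that it becomes easy when the input is a ground truth corrupted by independent noise.
We show that this is false in the generative model of \citet{globerson}.
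For every edge noise, however small, and every node noise close enough to $1/2$, maximum a-posteriori (MAP) inference is NP-hard to approximate on typical observations from bounded-degree graphs.
Marginal inference is equally hard if the true potentials are multiplied by any factor above one, or by any factor slightly below one.
Using edge observations alone, it is both NP-hard and coNP-hard to tell whether these estimators recover almost all labels of a given graph or are almost uncorrelated with the truth.
In contrast, when the factor is exactly one, this decision problem and the estimation of the expected log-partition function have statistical zero-knowledge proofs, so they are not NP-hard unless the polynomial hierarchy collapses.
Our reductions choose only the graph, and obtain every conflicting constraint from the noise.
\end{abstract}

\section{Introduction}

A structured predictor labels the nodes of a graph using a score made of unary and pairwise potentials.
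It either maximizes the score, which is MAP inference, or computes the marginals of the associated Markov random field.
Both tasks are NP-hard when an adversary chooses the potentials \citep{barahona,sly}.
Minimizing the number of violated edges is NP-hard even within any constant factor \citep{openai}.
Yet heuristics often solve the instances met in applications.

To study this discrepancy, \citet{globerson} proposed a model in which the potentials are not adversarial.
There is a binary ground truth, each edge reports whether its endpoints agree, and each node reports its own label.
The reports are flipped independently, with probability $p$ on edges and $q$ on nodes.
They emphasize the regime of small $p$ and weak node information, and give a near-optimal algorithm for grids.
\citet{foster} treat graphs with suitable tree decompositions, and \citet{zheng} analyze a spectral method.
\citet{abbe} and \citet{bello} show that a semidefinite relaxation maximizes the pairwise score, and recovers every label, on graphs with enough expansion.
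The work of \citet{bello} is our starting point.
It notes that MAP inference is NP-hard in general, and asks which structural properties of the graph make efficient recovery possible.

These results leave two basic questions.
First, are assumptions on the graph needed for tractability at all, or does the randomness of the noise already make inference easy?
There is evidence for the latter.
For correlation clustering with random noise, \citet{mmv} obtain a $(1+\varepsilon)$-approximation on every graph with $N$ nodes, up to an additive $O_\varepsilon(N\log^3N)$.
Second, can sufficient conditions such as expansion be sharpened to a characterization of the graphs on which MAP inference recovers the labels?

We answer both questions, under standard worst-case assumptions.
Theorem \ref{thm:main} shows that inference remains NP-hard on typical observations.
The noise levels and the maximum degree are constants, and the algorithm may make an additive error $\varepsilon N$.
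Theorem \ref{thm:recovery} shows that no efficiently verifiable property separates the graphs on which MAP inference succeeds from those on which it fails completely.

Both theorems extend to the random field whose log-potentials are the true ones multiplied by a constant, as happens when the scale of the parameters is learned imperfectly.
Every factor above one is hard, and so is every factor in an interval just below one.
The factor one gives the Bayes posterior, known in physics as the Nishimori line \citep{nishimori}.
Theorem \ref{thm:bayes} shows that the corresponding decision problems are not NP-hard there, unless the polynomial hierarchy collapses.
The Bayes posterior is thus an isolated exception.

The difficulty is that the noiseless instance is satisfiable.
A reduction cannot write down a single conflicting constraint, so it cannot start from a hard signed graph and protect the signs by repetition.
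To our knowledge, no NP-hardness result was known in this model.
Lower bounds for related random instances concern exact computation of the partition function \citep{gamarnik}, or restricted classes of algorithms \citep{elalaoui}.

We first amplify a mismatch between the score and the posterior into a very strong constraint whose sign is nearly a fair coin.
We then give a small gadget in which such constraints average to a deterministic repulsion between two labels.
Series-parallel amplification goes back to \citet{moore}, and is standard in hardness proofs for partition functions \citep{jaeger}.
\citet{pei} recently used series-parallel gadgets to show that cooling below the Nishimori line can destroy order on a decorated lattice.
Replacing vertices by many twins, so that a hard instance survives random deletions, is an idea used by \citet{bennett}.

\section{Notation and Problem Formulation}

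Let $G$ be a simple connected graph with $N$ nodes and edge set $E$, and let $y^*\in\{\pm1\}^N$ be the ground truth.
We fix rational noise levels $p,q\in(0,1/2)$ and write $\theta=1-2p$.
The observations are
\[
X_{uv}=y^*_uy^*_v\,z_{uv}\quad(uv\in E),\qquad c_v=y^*_v\,\zeta_v,
\]
where the signs $z_{uv},\zeta_v$ are independent, $P(z_{uv}=-1)=p$ and $P(\zeta_v=-1)=q$.
The score of a labeling is
\begin{equation}\label{eq:score}
f(y)=\sum_{uv\in E}X_{uv}y_uy_v+\alpha\sum_vc_vy_v,
\qquad \alpha=\frac{\log((1-q)/q)}{\log((1-p)/p)}.
\end{equation}
Maximizing $f$ is MAP inference, problem (2) of \citet{bello}.
We also consider the \emph{edge-only} model $q=1/2$, $\alpha=0$, which gives their problem (3).

\begin{definition}[Random field]
For $0<\beta<\infty$, let $\mu_\beta(y)=e^{\beta f(y)}/Z$, where $Z=\sum_ye^{\beta f(y)}$.
Let $\mu_\infty$ be uniform on the maximizers of $f$.
The \emph{Bayes value} of $\beta$ is $\beta^*=\frac12\log\frac{1-p}{p}$.
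\end{definition}

Thus $\tanh\beta^*=\theta$, and $\mu_{\beta^*}$ is the posterior of a uniformly random $y^*$.

To treat all values of $\beta$ together, let $\smax g=\beta^{-1}\log\sum_xe^{\beta g(x)}$ for a function $g$ on a finite set $\Omega$.
For $\beta=\infty$, let $\smax g=\max g$ and $\beta^{-1}=0$.
This operation can be applied to one group of variables at a time, is $1$-Lipschitz in the supremum norm, and satisfies
\begin{equation}\label{eq:smax}
\max g\le\smax g\le\max g+\beta^{-1}\log|\Omega|.
\end{equation}
We write $V=\smax_yf(y)$.
This is the optimal score if $\beta=\infty$, and $\beta^{-1}\log Z$ otherwise.

In the variables $\sigma_v=y_vy^*_v$, the score is $\sum z_{uv}\sigma_u\sigma_v+\alpha\sum\zeta_v\sigma_v$, whose law does not depend on $y^*$.
We work in these variables, and write $x_v=(1-\sigma_v)/2$ for the indicator that $v$ is mislabeled.
Algorithms receive $(G,X,c)$.
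Their success probability is taken over the observations and their own randomness.

\section{On the Hardness of Inference}

The construction has two stages.
The first builds strong constraints with random signs.
The second combines them to encode the independent set problem.

\subsection{First Stage}

In this stage there are no node observations.

\begin{definition}[Network]
A \emph{network} is a simple connected graph with two nonadjacent terminals $u,v$.
By symmetry under a global sign change, the $\smax$ of its score over the other nodes has the form $C+J\sigma_u\sigma_v$.
The random variable $J$ is its \emph{coupling}.
\end{definition}

Couplings add when networks are joined in parallel.
For finite $\beta$, the quantities $\tanh(\beta J)$ multiply when networks are joined in series.
A path with $L\ge2$ edges has $\tanh(\beta J)=(\tanh\beta)^L\prod_ez_e$ for finite $\beta$, and $J=\prod_ez_e$ for $\beta=\infty$.

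We call a path with two edges a \emph{unit}.
Its coupling is $\pm j_0$ and has mean $\theta^2j_0$.
Here $j_0=\beta^{-1}\artanh(\tanh^2\beta)$ for finite $\beta$, and $j_0=1$ for $\beta=\infty$.

\begin{definition}[Overconfident network]
For finite $\beta$, a network is \emph{overconfident} if $m=\tanh(\beta J)$ satisfies $0<\E m<\E m^2$.
\end{definition}

At $\beta=\beta^*$, every network has $\E m=\E m^2$ by the tower property of conditional expectation.
The next lemma shows that overconfident networks exist on both sides of $\beta^*$.

\begin{lemma}\label{lem:over}
For every $p\in(0,1/2)$ there is $\beta_0\in(0,\beta^*)$ such that an overconfident network exists for every finite $\beta>\beta_0$ other than $\beta^*$.
\end{lemma}
\begin{proof}
Let $\tau=\tanh\beta$.
If $\beta>\beta^*$, a unit is overconfident, since $\E m=\theta^2\tau^2<\tau^4=\E m^2$.

For $\beta<\beta^*$, we combine several units with an almost deterministic coupling.
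Let $\lambda_\beta=\artanh(\tanh^2\beta)$ and $\lambda=\lambda_{\beta^*}$, so that $\tanh\lambda=\theta^2$.
For odd $k$, let $S_k$ be a sum of $k$ independent signs with mean $\theta^2$.
Then
\[
P(S_k=s)=\binom{k}{(k+s)/2}\frac{e^{\lambda s}}{(2\cosh\lambda)^k}.
\]
Put $g(r)=\tanh r-\tanh^2r$ and $h(r)=e^rg(r)=\tanh r/\cosh r$.
For each odd $s$, the ratio $\binom{k}{(k+s)/2}/\binom{k}{(k+1)/2}$ is at most one and tends to one.
Since $h$ decays exponentially, dominated convergence gives
\begin{equation}\label{eq:periodic}
\frac{(2\cosh\lambda)^k}{\binom{k}{(k+1)/2}}\;\E g(\lambda S_k+a)\;\longrightarrow\; e^{-a}\sum_{s\text{ odd}}h(\lambda s+a)
\qquad(k\to\infty).
\end{equation}
The last sum is a continuous function of $a$ with period $2\lambda$.
Its mean over a period is zero because $h$ is odd.
Its first Fourier coefficient is a nonzero multiple of $\hat h(\pi/\lambda)$.
Since $h=-(1/\cosh)'$, we have $|\hat h(\omega)|=\pi|\omega|/\cosh(\pi\omega/2)$, so this coefficient is not zero.
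Hence the sum is negative at some $a>0$.

Fix this $a$ and, by \eqref{eq:periodic}, an odd $k$ with $\E g(\lambda S_k+a)<0$.
By continuity, there is $\beta_0\in(0,\beta^*)$ such that, for all $\beta\in(\beta_0,\beta^*)$,
\begin{equation}\label{eq:negative}
\E g(\lambda_\beta S_k+a)<0.
\end{equation}
Also $\E\tanh(\lambda_\beta S_k+a)>0$, because $a>0$ and $P(S_k=s)\ge P(S_k=-s)$ for $s>0$.

Fix such a $\beta$, so that $\tau<\theta$.
Join $K=\lfloor a/(\theta\tau)^L\rfloor$ paths of length $L$ in parallel, and let $J_L$ be the coupling.
As $L\to\infty$,
\[
\E[\beta J_L]=K\theta^L\artanh(\tau^L)\to a,\qquad
\Var(\beta J_L)\le K\artanh(\tau^L)^2=O\big((\tau/\theta)^L\big)\to0.
\]
After adding $k$ units in parallel, $\beta J$ converges in law to $\lambda_\beta S_k+a$.
Both $g$ and $\tanh$ are bounded and continuous, so this network is overconfident for large $L$.
\end{proof}

From now on, let
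\[
\B_p=(\beta_0,\infty]\setminus\{\beta^*\}.
\]

\begin{lemma}[Coins]\label{lem:coin}
Fix $p$ and $\beta\in\B_p$.
Given $W\ge1$ and $\eta\in(0,1/2)$, one can construct, in time polynomial in $W/\eta$, a network with
\[
P(J>W)\ge\tfrac12-\eta\qquad\text{and}\qquad P(J<-W)\ge\tfrac12-\eta.
\]
We call it a $(W,\eta)$-coin.
\end{lemma}
\begin{proof}
Suppose first that $\beta$ is finite, and fix an overconfident network.
Its variable $m$ takes finitely many values in $(-1,1)$.
Hence $\nu=\E m^2$ and $\rho=\max\{\E m,\E|m|^3\}$ satisfy $\rho<\nu<1$.

Join $L$ copies in series, and let $Y$ be the coupling, so that $\beta Y=\artanh(m_1\cdots m_L)$.
On compact subsets of $(-1,1)$ we have $|r|\le|\artanh r|$ and $\artanh r=r+O(|r|^3)$.
Therefore, as $L\to\infty$,
\begin{equation}\label{eq:moments}
|\E Y|=O(\rho^L),\qquad \Var Y=\Theta(\nu^L),\qquad \E|Y-\E Y|^3=O(\nu^L).
\end{equation}
If $\beta=\infty$, a path of length $L$ satisfies \eqref{eq:moments} with $\nu=1$ and $\rho=\theta<\nu$.

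In both cases, fix a rational $\kappa$ with $1/\nu<\kappa<\nu/\rho^2$, and join $\lceil\kappa^L\rceil$ copies of this network in parallel.
The coupling $J$ is a sum of independent copies of $Y$.
Its standard deviation is $\Theta((\kappa\nu)^{L/2})$, which grows exponentially.
The ratio of its mean to its standard deviation is $O((\kappa\rho^2/\nu)^{L/2})$, which decays exponentially.
By the Berry--Esseen theorem, its standardized distribution function is within $O((\kappa\nu)^{-L/2})$ of the normal one.
Hence $L=O(\log(W/\eta))$ suffices, and the network has polynomial size.
\end{proof}

\subsection{Second Stage}

Fix a large integer $K$, and let $\Lambda=2\theta^2j_0K$.
A \emph{bond of weight $w$} consists of $wK$ units in parallel.
It lowers the score by about $w\Lambda$ when its terminals have different values of $\sigma$.

\begin{definition}[Cells]
A \emph{cell} is one of the following graphs.
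Each has some terminals and a distinguished node $g$, its \emph{anchor}.
\begin{itemize}
\item A \emph{reward cell} has terminals $v$ with positive integer weights $w_v$.
Each $v$ is joined to a common node $r$ by a bond of weight $w_v$, and $r$ is joined to $g$ by a coin.
\item A \emph{conflict cell} has two terminals $u,v$ and two further nodes $u',v'$.
The pairs $uu'$, $u'g$, $vv'$, $v'g$ are joined by bonds of weight one, and $u'$ is joined to $v'$ by a coin.
\end{itemize}
Let $\phi(x)$ be the $\smax$ of the score of the cell when its terminals have error indicators $x$.
Node observations at the terminals are not included.
The \emph{table} of the cell is $T(x)=\phi(0)-\phi(x)$.
\end{definition}

Consider first an ideal cell.
In it $\sigma_g=1$, a violated bond costs exactly its weight, and the coin forces the product of its terminals to equal a fair sign $\xi$.
In a reward cell this forces $\sigma_r=\xi$, so the table is
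\begin{equation}\label{eq:reward}
T_\xi(x)=\xi\sum_vw_vx_v.
\end{equation}
In a conflict cell with $x_u=1$, exactly one of the bonds $uu'$, $u'g$ is violated, whatever $\sigma_{u'}$ is.
If $x_u=0$, these two bonds cost $0$ when $\sigma_{u'}=1$ and $2$ otherwise.
The minimum costs are therefore as follows.
\begin{center}
\begin{tabular}{c|cccc}
$(x_u,x_v)$&$(0,0)$&$(1,0)$&$(0,1)$&$(1,1)$\\\hline
$\xi=+1$&0&1&1&2\\
$\xi=-1$&2&1&1&2
\end{tabular}
\end{center}
Subtracting the first column gives
\begin{equation}\label{eq:conflict}
T_\xi(x_u,x_v)=x_ux_v+\xi\,(x_u+x_v-x_ux_v).
\end{equation}
The mean of this table is $x_ux_v$.
On average, one mistake is free and two mistakes are penalized, which is the constraint of an independent set.

The next lemma shows that actual cells approximate ideal ones.
Part (ii) fixes the anchor using the weak node observations.

\begin{lemma}\label{lem:cell}
Fix $p$ and $\beta\in\B_p$.
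There is a constant $C_1$ with the following property.
Let $\eta\in(0,1/2)$, $w\ge4$ and $K\ge C_1w^2/\eta^4$.
Take a cell with total bond weight at most $w$, built with a $((w+1)\Lambda,\eta/4)$-coin.
Then the noise of its coin can be coupled with a fair sign $\xi$ so that the following hold.
\begin{itemize}
\item[(i)] In the edge-only model with $\sigma_g$ fixed to $1$, we have $\|T-\Lambda T_\xi\|_\infty\le\eta\Lambda$ with probability at least $1-\eta$.
\item[(ii)] There is $q_0<1/2$ such that, for every $q\in(q_0,1/2)$, one can attach finitely many leaves to $g$ so that, with node observations and with $\sigma_g$ free, $\|T-\Lambda T_\xi\|_\infty\le2\eta\Lambda$ with probability at least $1-2\eta$.
\end{itemize}
In both cases, $\|T\|_\infty\le2wK$ always.
\end{lemma}
\begin{proof}
The last claim holds because at most $wK$ edges meet the terminals.

(i) Let $J_e$ be the coupling of a bond $e$ of weight $w_e$.
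Then $2J_e$ has mean $w_e\Lambda$ and variance at most $4j_0^2w_eK$.
Hence
\[
\E\sum_e|2J_e-w_e\Lambda|\le2j_0w\sqrt K=\frac{w\Lambda}{\theta^2\sqrt K}.
\]
Choose $C_1$ so that this is at most $\eta^2\Lambda/8$, and so that $\Lambda\ge1$ and $2\beta^{-1}\log2\le\eta\Lambda/4$.
By Markov's inequality, $\sum_e|2J_e-w_e\Lambda|\le\eta\Lambda/4$ with probability at least $1-\eta/2$.
By Lemma \ref{lem:coin}, there is a fair sign $\xi$, possibly using extra randomness, such that the coupling of the coin satisfies $\xi J>(w+1)\Lambda$ with probability at least $1-\eta/2$.

Suppose both events hold, and eliminate the nodes inside the bonds and the coin.
At most two free nodes remain, namely $r$, or $u'$ and $v'$.
By \eqref{eq:smax}, replacing the $\smax$ over them by a maximum changes $\phi(x)$ by at most $\eta\Lambda/4$.
Every maximizer satisfies the coin.
Otherwise, flipping $r$ or $u'$ would gain more than $2(w+1)\Lambda$ and lose at most $(w+1)\Lambda$.
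Replacing each bond penalty $2J_e$ by $w_e\Lambda$ changes the minimum penalty by at most $\eta\Lambda/4$.
So, up to a constant independent of $x$, $-\phi(x)$ is within $\eta\Lambda/2$ of $\Lambda$ times the ideal minimum cost.
This proves (i).

(ii) The cell constructed so far does not depend on $q$, and $\alpha\to0$ as $q\to1/2$.
Choose $q_0$ so that, for $q>q_0$, $\alpha$ times the number of nodes of this cell is at most $\eta\Lambda/4$.
Discarding the observations at these nodes then changes $\phi(x)$ by at most $\eta\Lambda/4$.

Now fix $q\in(q_0,1/2)$ and attach $\ell$ leaves to $g$.
Eliminating them adds a constant plus $h\sigma_g$ to the score, where $h=j_1\sum_{i=1}^\ell z_i\zeta_i$.
Here $j_1=\beta^{-1}\artanh(\tanh\beta\,\tanh(\beta\alpha))$ for finite $\beta$, and $j_1=\min\{1,\alpha\}$ for $\beta=\infty$.
Since $j_1>0$ and $\E[z_i\zeta_i]=\theta(1-2q)>0$, we have $h\to\infty$ in probability as $\ell\to\infty$.
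The rest of the score is bounded independently of $\ell$.
So for large $\ell$, with probability at least $1-\eta$, imposing $\sigma_g=1$ changes every $\phi(x)$ by at most $\eta\Lambda/4$.
On this event, the table is within $\eta\Lambda$ of the table in (i).
\end{proof}

Let $\ind(H)$ denote the size of a largest independent set of a graph $H$.
We use the following consequence of the PCP theorem.

\begin{lemma}[\citealp{chlebik}]\label{lem:pcp}
There is $\gamma\in(0,1)$ such that, given an integer $k$ and a graph $H$ with $n$ nodes and maximum degree three, it is NP-hard to distinguish $\ind(H)\ge k$ from $\ind(H)\le k-\gamma n$.
\end{lemma}

We can now state our main result.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1/2)$ and $\beta\in\B_p$.
There is $q_0<1/2$ such that, for every $q\in(q_0,1/2)$, there are constants $\Delta$ and $\varepsilon>0$ with the following property.
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm performs any of these tasks on every connected graph of maximum degree at most $\Delta$, even if it is told $y^*$.
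\begin{itemize}
\item[(a)] For $\beta=\infty$: with probability at least $N^{-O(1)}$, output $y$ with $f(y)\ge\max f-\varepsilon N$.
\item[(b)] With probability at least $2/3$, estimate the $N$ marginals $\mu_\beta(y_v=1)$ with average error at most $\varepsilon$.
\item[(c)] With probability at least $2/3$, estimate $V$ within $\varepsilon N$.
\end{itemize}
Moreover, given such a graph and a rational $r$, it is NP-hard to distinguish $\E V\ge r+\varepsilon N$ from $\E V\le r$.
\end{theorem}
\begin{proof}
Let $(H,k)$ be an instance of Lemma \ref{lem:pcp}, with $n$ large.
Put $\delta=\gamma/30$ and $t=\lceil\delta^{-2}\rceil$.
Form a graph $F$ by replacing each node of $H$ with $t$ nonadjacent twins, and each edge with a complete bipartite graph.
It has $n'=tn$ nodes and at most $3tn'/2$ edges.

\paragraph{The graph.}
We will choose constants $M\ge4$, $\eta$, $K$, $q_0$, in this order, and apply Lemma \ref{lem:cell}(ii) with $w=M$.
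We take $q_0$ large enough that $\alpha\le1$, and write $\Gamma=M\Lambda$.

The nodes of $F$ are the terminals of $G$.
To each of them we attach a reward cell with that single terminal and weight $M$.
For each edge $uv$ of $F$, we attach $2M$ conflict cells with terminals $u,v$.
Different cells share only terminals, and each has its own anchor and leaves.
Finally, we join the terminals by a path of ordinary edges.
The graph $G$ is simple and connected, has bounded degree, and has $N=\Theta(n)$ nodes.
Choose $\varepsilon$ so that $\varepsilon N\le\delta n'$.

\paragraph{Approximating the score.}
For $x\in\{0,1\}^{n'}$, let $\Phi(x)$ be the $\smax$ of $f$ with the terminals fixed to $x$.
Let $C_0$ be the sum of $\phi(0)$ over all cells.
The connecting path and the node observations at the terminals contribute at most $2n'$, so
\[
\Big|\Phi(x)-C_0+\sum_{\text{cells}}T(x)\Big|\le2n'.
\]
Let $\xi_v$ be the sign of the reward cell at $v$.
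These signs are independent and fair.
Define
\[
U(x)=\sum_v\xi_vx_v+2\sum_{uv\in E(F)}x_ux_v.
\]
For an edge $e$ of $F$, let $D_e$ be the sum of the signs of its $2M$ conflict cells.
By \eqref{eq:reward} and \eqref{eq:conflict},
\begin{equation}\label{eq:errors}
\|\Phi-C_0+\Gamma U\|_\infty\le2n'+\Lambda\sum_e|D_e|+\sum_{\text{cells}}\|T-\Lambda T_\xi\|_\infty.
\end{equation}
We have $\E|D_e|\le\sqrt{2M}$.
Every cell has $\|T\|_\infty\le2MK=\Gamma/(\theta^2j_0)$ and $\|\Lambda T_\xi\|_\infty\le\Gamma$.
Lemma \ref{lem:cell} therefore gives $\E\|T-\Lambda T_\xi\|_\infty\le C_2\eta\Gamma$, where $C_2$ depends only on $p$ and $\beta$.
The mean of the right side of \eqref{eq:errors} is thus at most
\[
\Gamma n'\Big(\frac2\Gamma+\frac{3t}2\sqrt{\frac2M}+(1+3tM)C_2\eta\Big).
\]
Choose $M$, then $\eta$, then $K$ so that this is at most $\delta\Gamma n'/2$, and so that $\Gamma\ge1$ and $\delta\Gamma\ge2\beta^{-1}\log2$.
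Grouped by the nodes and edges of $F$, the random terms in \eqref{eq:errors} form $O(n)$ independent bounded variables.
By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:good1}
\|\Phi-C_0+\Gamma U\|_\infty\le\delta\Gamma n'.
\end{equation}

Let $R=\{v:\xi_v=-1\}$, and let $R_i$ be its intersection with the twins of node $i$ of $H$.
We have $\E\big||R_i|-t/2\big|\le\sqrt t/2\le\delta t/2$.
So, again with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:good2}
\sum_i\big||R_i|-t/2\big|\le\delta n'.
\end{equation}
Assume from now on that \eqref{eq:good1} and \eqref{eq:good2} hold.

\paragraph{Near-minimizers of $U$.}
Let $A$ be the largest size of a subset of $R$ that is independent in $F$.
It is the maximum of $\sum_{i\in I}|R_i|$ over independent sets $I$ of $H$.
By \eqref{eq:good2},
\begin{equation}\label{eq:A}
|A-t\ind(H)/2|\le\delta n'.
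\end{equation}
Given $x$, let $S=\{v:x_v=1\}$, and let $e(S)$ be the number of edges of $F$ inside $S$.
Then
\[
U(x)=|S\setminus R|-|S\cap R|+2e(S).
\]
Deleting an endpoint of each edge inside $S\cap R$ leaves an independent set $S'\subseteq R$ with
\begin{equation}\label{eq:prune}
A\ge|S'|\ge|S\cap R|-e(S)\ge-U(x).
\end{equation}
Hence $\min U=-A$.
It also follows that $U(x)+A\ge|S\setminus R|+e(S)\ge|S|-A$.
Since $|S|\ge-U(x)$ as well,
\begin{equation}\label{eq:size}
\big||S|-A\big|\le U(x)+A.
\end{equation}

In each reduction below, we build $G$, generate the observations ourselves, and run the supposed algorithm.
The event that \eqref{eq:good1} or \eqref{eq:good2} fails has negligible probability compared with that of success.

\paragraph{Task (a).}
Let $x$ be the error indicators of the output at the terminals.
Then $\Phi(x)\ge\max\Phi-\delta\Gamma n'$, and \eqref{eq:good1} gives $U(x)\le-A+3\delta n'$.
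Delete from $S$ an endpoint of each edge inside $S$.
This can be done without knowing $R$.
The remaining set is independent and contains at least $|S\cap R|-e(S)\ge A-3\delta n'$ nodes of $R$.
The nodes of $H$ that have a twin in it form an independent set $I$.
By \eqref{eq:good2} and \eqref{eq:A},
\[
t|I|/2\ge A-4\delta n'\ge t\ind(H)/2-5\delta n'.
\]
So $|I|\ge\ind(H)-10\delta n$.
We accept if we find an independent set of size greater than $k-\gamma n$.
Polynomially many repetitions give $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Task (b).}
If $U(x)>-A+3\delta n'$, then $\Phi(x)<\max\Phi-\delta\Gamma n'$ by \eqref{eq:good1}.
For finite $\beta$, the law of $x$ under $\mu_\beta$ is proportional to $e^{\beta\Phi(x)}$.
All such $x$ therefore have total mass at most $2^{n'}e^{-\beta\delta\Gamma n'}\le2^{-n'}$.
For $\beta=\infty$ they have mass zero.
By \eqref{eq:size},
\[
\Big|\sum_{v\in F}\mu_\beta(x_v=1)-A\Big|\le4\delta n'.
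\]
With \eqref{eq:A}, the estimated marginals give $t\ind(H)/2$ within $6\delta n'$.
This determines $\ind(H)$ within $12\delta n<\gamma n/2$.
Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Task (c) and the expected value.}
Since $V=\smax\Phi$, equations \eqref{eq:smax}, \eqref{eq:good1} and \eqref{eq:A} give
\begin{equation}\label{eq:value}
|V-C_0-\Gamma t\ind(H)/2|\le3\delta\Gamma n'.
\end{equation}
Each term of $C_0$ depends on a bounded number of observations, and can be read to any fixed precision from a finite table.
So an estimate of $V$ again determines $\ind(H)$ within $12\delta n$.

Finally, the left side of \eqref{eq:value} is always $O(n)$.
Taking expectations, $\E V-\E C_0$ is within $4\delta\Gamma n'$ of $\Gamma t\ind(H)/2$.
Between the two cases of Lemma \ref{lem:pcp}, the latter quantity has a gap of $15\delta\Gamma n'$.
This leaves a gap of $7\delta\Gamma n'\ge7\varepsilon N$ for $\E V$.
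As $\E C_0$ is an explicit integer combination of two constants, a suitable threshold $r$ can be computed deterministically.
\end{proof}

\begin{remark}
On these graphs $\max f=O(N)$.
Part (a) therefore rules out a polynomial-time approximation scheme for MAP inference on typical observations.
This holds for arbitrarily small $p>0$, although the problem is trivial without edge noise.
\end{remark}

\section{Graphs for Recovery and the Bayes Value}

We now ask on which graphs inference finds the ground truth.
In the edge-only model, the labels are identifiable only up to a global sign, so we measure accuracy as follows.

\begin{definition}[Overlap]
In the edge-only model, let $Q_\beta(G)=\E[\langle y,y^*\rangle^2]/N^2$, where $y$ is drawn from $\mu_\beta$ and the expectation also runs over the observations.
The problem \emph{$\varepsilon$-Recovery} is to distinguish connected graphs with $Q_\beta(G)\ge1-\varepsilon$ from those with $Q_\beta(G)\le\varepsilon$.
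\end{definition}

For small $\varepsilon$, almost all labels are recovered in the first case, up to a global sign.
In the second case, the prediction is almost uncorrelated with the truth.
The two theorems of this section are proved in Appendix \ref{app}.

\begin{theorem}\label{thm:recovery}
For every $p\in(0,1/2)$, $\beta\in\B_p$ and $\varepsilon\in(0,1/2)$, the problem $\varepsilon$-Recovery is both NP-hard and coNP-hard under deterministic many-one reductions.
\end{theorem}

The condition of \citet{bello} is a lower bound on the Cheeger constant in terms of the maximum degree.
It is a coNP property, since a sparse cut certifies its failure.
No condition of this kind can be even roughly necessary.

\begin{corollary}[No structural characterization]
Fix $p$, $\beta\in\B_p$ and $\varepsilon\in(0,1/2)$.
Unless $\mathrm{NP}=\mathrm{coNP}$, no graph property in $\mathrm{NP}\cup\mathrm{coNP}$ holds whenever $Q_\beta(G)\ge1-\varepsilon$ and fails whenever $Q_\beta(G)\le\varepsilon$.
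In particular, this applies to MAP inference.
\end{corollary}

Indeed, by Theorem \ref{thm:recovery} such a property would be both NP-hard and coNP-hard.

It remains to consider the value $\beta^*$, which our construction excludes.
Let SZK be the class of promise problems with statistical zero-knowledge proofs.
It is closed under complement \citep{okamoto} and contained in $\mathrm{AM}\cap\mathrm{coAM}$ \citep{fortnow,aiello}.
Hence no problem in it is NP-hard or coNP-hard under many-one reductions, unless the polynomial hierarchy collapses \citep{boppana}.

\begin{theorem}\label{thm:bayes}
Let $\beta=\beta^*$ and $\varepsilon\in(0,1/10]$.
Then $\varepsilon$-Recovery is in $\mathrm{SZK}$.
For every $q\in(0,1/2]$, so is the problem of distinguishing $\E V\ge r+\varepsilon N$ from $\E V\le r$.
\end{theorem}

\begin{corollary}[The Bayes value is isolated]
Fix $p\in(0,1/2)$ and $\varepsilon\in(0,1/10]$, and assume that the polynomial hierarchy does not collapse.
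For $\beta\in(\beta_0,\infty]$, the problem $\varepsilon$-Recovery is NP-hard under many-one reductions if and only if $\beta\ne\beta^*$.
\end{corollary}

\section{Concluding Remarks}

Independent noise around a ground truth does not make inference tractable.
MAP inference remains NP-hard on bounded-degree graphs, and so does marginal inference after an arbitrarily small fixed error in the scale of the potentials.
Guarantees for these tasks must therefore restrict the graph or assume stronger node observations.

Our theorems concern the standard estimators, not every possible estimator.
They do not show that recovering $y^*$ is hard on a graph where recovery is statistically possible.
Nor does Theorem \ref{thm:bayes} give an efficient algorithm at $\beta^*$.
We leave these two questions open, along with the range $\beta\le\beta_0$ and the smallest admissible $q_0$.

\appendix
\section{Detailed Proofs}\label{app}

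\subsection{Proof of Theorem \ref{thm:recovery}}

\begin{proof}
Let $H$ be a graph with $n$ nodes, and let $1\le k\le n$.
Deciding whether $\ind(H)\ge k$ is NP-complete.
Put $D=\lceil4/\varepsilon\rceil$ and $\delta=\varepsilon/(100D)$.

\paragraph{An ideal instance.}
Form $F$ from $H$ by adding two nodes $o,o'$ and joining $o$ to every other node.
Give weight $2$ to the nodes of $H$, weight $2k$ to $o$, and weight $1$ to $o'$.
Let $n'=n+2$.
For a sign $\xi$, define the integer-valued function
\[
U_\xi(x)=\xi\sum_vw_vx_v+3\sum_{uv\in E(F)}x_ux_v.
\]
The only minimizer of $U_{+1}$ is $x=0$.
Every edge of $F$ has an endpoint of weight at most two.
So the minimizers of $U_{-1}$ are the indicators of the independent sets of maximum weight.

The only independent set containing $o$ has weight $2k$.
The best ones avoiding $o$ contain $o'$ and have weight $2\ind(H)+1$.
Hence every minimizer of $U_\xi$ satisfies
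\begin{equation}\label{eq:output}
(\sigma_o,\sigma_{o'})=
\begin{cases}
(1,\xi)&\text{if }\ind(H)\ge k,\\
(\xi,1)&\text{if }\ind(H)<k.
\end{cases}
\end{equation}

\paragraph{One block.}
Take one reward cell whose terminals are the nodes of $F$, with weights $Mw_v$.
Take $3M$ conflict cells for each edge of $F$, and identify all anchors into one node $g$.
Since there are no node observations, we may fix $\sigma_g=1$ without changing the law of $\langle y,y^*\rangle^2$.

Let $D_e$ be the sum of the signs of the conflict cells of edge $e$.
Then $\E\sum_e|D_e|\le n'^2\sqrt{3M}$.
Choose $M=O(n^4/\delta^2)$ so that $\sum_e|D_e|\le M/8$ with probability at least $1-\delta$.

Apply Lemma \ref{lem:cell}(i) with $w=M(2n+2k+1)$, and with $\eta$ equal to $\delta/8$ divided by the number of cells.
With probability at least $1-\delta$, the errors of all the tables sum to at most $\Lambda/8$.
Write $\Gamma=M\Lambda$, and let $\xi$ be the sign of the reward cell.
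Define $\Phi$ and $C_0$ as in the proof of Theorem \ref{thm:main}.
By \eqref{eq:reward} and \eqref{eq:conflict}, with probability at least $1-2\delta$,
\[
\|\Phi-C_0+\Gamma U_\xi\|_\infty\le\Gamma/4.
\]
On this event, every $x$ that does not minimize $U_\xi$ has $\Phi(x)\le\max\Phi-\Gamma/2$.
The total mass of such $x$ is zero for $\beta=\infty$.
For finite $\beta$ it is at most $2^{n'}e^{-\beta\Gamma/2}$, and we take $K$ large enough to make this at most $\delta$.
Thus \eqref{eq:output} holds with probability at least $1-3\delta$ over the noise and the sample.
All parameters are polynomial in $n$, so the block has polynomial size by Lemma \ref{lem:coin}.

\paragraph{Copying the output.}
Consider a clique on $m$ nodes.
A set of $j\le m/2$ nodes has at least $jm/2$ boundary edges.
By Hoeffding's inequality, the sum of $z_e$ over these edges is below $\theta jm/4$ with probability at most $e^{-\theta^2jm/16}$.
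There are at most $m^j$ such sets.
So with probability $1-e^{-\Omega(m)}$, flipping any set of $j\le m/2$ nodes in a constant $\sigma$ lowers the score by at least $\theta jm/2$.
The nonconstant $\sigma$ then have total mass at most $\sum_{j\ge1}m^je^{-\beta\theta jm/2}=e^{-\Omega(m)}$, or zero if $\beta=\infty$.

Choose either $o$ or $o'$ as the \emph{output} of the block.
Let $G$ consist of $D$ copies of the block sharing the node $g$, with a separate clique on $m$ nodes attached to the output of each copy.
A clique shares only the output node with its block.
By sign symmetry, attaching it does not change the law of the labels in the block.
Given $\sigma_g=1$, the copies are independent.

Choose $m$ polynomial in $n$ so that at most $\delta N$ nodes lie outside the cliques, and each clique is constant with probability at least $1-\delta$.
Let $s_1,\dots,s_D$ be the values that \eqref{eq:output} prescribes for the outputs.
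With probability at least $1-4D\delta$, the average of all $\sigma_v$ is within $2\delta$ of $D^{-1}\sum_is_i$.
Therefore
\[
\Big|Q_\beta(G)-\E\Big(\frac1D\sum_is_i\Big)^2\Big|\le4D\delta+4\delta\le\varepsilon/10.
\]
The $s_i$ are either all equal to one or independent fair signs.
The expectation is $1$ in the first case and $1/D\le\varepsilon/4$ in the second.
With output $o$, the first case occurs exactly when $\ind(H)\ge k$, which proves NP-hardness.
With output $o'$, it occurs exactly when $\ind(H)<k$, which proves coNP-hardness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bayes}}

\begin{proof}
We use two problems about distributions sampled by given circuits, both known to be in SZK.
The first is to distinguish total variation distance at least $2/3$ from at most $1/3$ \citep{sahai}.
The second is to distinguish Shannon entropy at least $k+1$ bits from at most $k-1$ bits, given an integer $k$ \citep{gsv}.

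Neither $Q_\beta(G)$ nor $\E V$ depends on $y^*$, so we take $y^*$ uniformly random.
Then $\mu_{\beta^*}$ is its posterior.
The noise can be sampled by polynomial-size circuits with exponentially small total variation error.
This error changes the distances and entropies below by $o(1)$.

Let $u,v$ be independent uniform nodes, and let $m_{uv}=\E[y^*_uy^*_v\mid u,v,X]$.
Given $X$, the labelings $y$ and $y^*$ are independent with the same law.
Hence $Q_{\beta^*}(G)=\E m_{uv}^2$.
The total variation distance between
\[
(u,v,X,\,y^*_uy^*_v)\qquad\text{and}\qquad(u,v,X,\,-y^*_uy^*_v)
\]
equals $\E|m_{uv}|$, which lies between $Q_{\beta^*}(G)$ and $\sqrt{Q_{\beta^*}(G)}$.
It is therefore at least $9/10$ in the first case of $\varepsilon$-Recovery, and at most $\sqrt{1/10}<1/3$ in the second.
This proves the first claim.

For the second claim, note that $\beta^*\alpha=\frac12\log\frac{1-q}q$.
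Thus
\[
P(X,c\mid y^*=y)=\frac{e^{\beta^*f(y)}}{B},\qquad B=(2\cosh\beta^*)^{|E|}\,(2\cosh(\beta^*\alpha))^N.
\]
Averaging over $y$ gives $P(X,c)=Z/(2^NB)$.
Writing $\mathcal H$ for entropy in nats, we obtain
\[
\beta^*\,\E V=\log(2^NB)-\mathcal H(X,c).
\]
The first term is explicit.
So a gap of $\varepsilon N$ in $\E V$ is a gap of $\beta^*\varepsilon N$ in the entropy of a samplable distribution.
For all but finitely many graphs, this gives a reduction to the complement of the entropy problem, which is in SZK.
\end{proof}

\end{document}
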